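\documentclass[12pt]{article}
\usepackage{latexsym,amsmath,amssymb}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{pro}[thm]{Proposition}

\newcommand{\PP}{{\sf P}}
\newcommand{\EE}{{\sf E}}
\newcommand{\AST}{{\rm AST}}
\newcommand{\Q}{{\cal Q}}
\newcommand{\one}{{\bf 1}}

\title{Pseudo-collisions and the limits of \\ search time prediction in hash tables}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Hong, Birget and Man bound the average search time of a particular user of a
chained hash table by counting keys with multiplicities. A repeated key is
stored only once, so the bound can be too large by a factor of the order of
the load factor $L$. We find, up to constants, the smallest factor achievable
by any method that reads the first $s$ keys. We assume $n$ slots, $L \geq 1$,
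independent keys from a large universe, and an access pattern of squared norm
$O(1/n)$. If the collision probability is only known to be at most $c/n$, with
$c>1$ fixed, the factor remains $\Theta(L)$ for all $s \leq n/\log n$. If the
slots are equally likely, $s = n^{\gamma}$ keys ($0<\gamma<1$) reduce it to
$\Theta(1+(1-\gamma)^2L)$. In between there is a threshold. When the normalized
slot probabilities have tails of type $\exp(-w^{\alpha})$, the factor for
$n^\gamma$ keys is $\Theta(L)$ if $\alpha<1/2$, and
$\Theta(1+(1-\gamma)^{2-1/\alpha}L)$ if $\alpha>1/2$.
\end{abstract}


\section{Introduction}

We use the model of Hong, Birget and Man \cite{HBM}. A hash function $h$ maps
a finite key space $U$ to the slots $1,\ldots,n$. A sequence
$x=(x_1,\ldots,x_m)$ of independent keys with distribution $q$ is inserted,
and collisions are resolved by chaining. The {\it load factor} is $L=m/n$.
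Slot $i$ has probability $p_i=q(h^{-1}(i))$, and $\|p\|^2$ is the
{\it collision probability}. Norms are euclidean and logarithms are natural.

A user searches slot $i$ with frequency $v_i$; the probability vector $v$ is
the user's {\it access pattern}. If $D_i(x)$ is the number of different keys
of $x$ that hash to slot $i$, the user's average search time is
\[ \AST \ = \ \AST(v,x) \ = \ \sum_{i=1}^n v_i\, D_i(x). \]

There are two results in \cite{HBM}. The first, extending work of Goldreich
and Ron \cite{GR}, is a deviation bound for the empirical collision
probability. This problem is now well understood:
$O(\sqrt n\,\epsilon^{-2}\log(1/\delta))$ keys give relative error $\epsilon$
with probability $1-\delta$, and this is optimal \cite{Sk1,Sk2}. The second
result (Corollary 1.9 of \cite{HBM}) states that for $n>24$ and $L>9$,
\begin{equation} \label{hbm}
\PP\{\AST \leq Ln\|v\|\,\|p\|(1+8\epsilon)+1\} \ \geq \
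1-\tfrac{10}{9}e^{-L\epsilon^2}.
\end{equation}
The bound is $O(L)$ when $\|p\|^2$ and $\|v\|^2$ are $O(1/n)$.

The proof of (\ref{hbm}) treats two insertions of the same key, a
{\it pseudo-collision}, like any other collision. This can cost a factor of
order $L$, since every chain may have length 1. A better estimate of $\|p\|$
does not reduce this loss. But a sample of keys contains more information than
$\|p\|$, and we ask how much of the factor $L$ it can recover.

\bigskip

\noindent {\bf Notation} ``$R(\Q)$'': \
A {\it forecast} $F$ is a function, possibly randomized, of the first $s$ keys
$x_1,\ldots,x_s$. It may depend on $h$, $v$, $m$, and on a class $\Q$ of
distributions known to contain $q$. It has {\it ratio} $R$ if
\[ \PP\{\, 1+\AST \ \leq \ F \ \leq \ R\,(1+\AST)\,\} \ \geq \ \tfrac23
   \qquad \mbox{for all } q\in\Q . \]
The added 1 is the cost of accessing the slot. We let $R(\Q)$ be the infimum of
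the ratios of all forecasts. We write $\ell=s/n$ for the load factor of the
sample, and $w_i=np_i$ for the normalized slot probabilities.

\medskip

We fix a constant $c>1$ and make the following {\it standing assumptions}:
\[ L\geq 1, \qquad 1\leq s\leq m, \qquad \|v\|^2\leq c/n, \qquad
   |h^{-1}(i)|\geq 602\,L \ \mbox{ for all } i. \]
The last one is needed only for the lower bounds. The letter $C$ denotes
positive constants that depend only on $c$ and on the parameter $\alpha$
introduced below. The same holds for the constants in $O$ and $\Theta$, and
$n$ is assumed to exceed such a constant. The results hold for {\it every}
$h$ and $v$ that satisfy these assumptions.

\bigskip

\noindent {\bf Tables with small collision probability}

\medskip

\noindent
Let $\Q_{\rm coll}$ be the class of all $q$ with $\|p\|^2\leq c/n$. This is the
hypothesis under which (\ref{hbm}) gives $O(L)$.

\begin{thm} \label{Tcoll}
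With $H=1+\ell\log n$ we have
\[ \frac{L}{CH} \ \leq \ R(\Q_{\rm coll}) \ \leq \
   1+\frac{CL}{H}+Cn^{-1/8}. \]
\end{thm}

Since every ratio is at least 1, this says that $R(\Q_{\rm coll})=\Theta(1+L/H)$.
About $\sqrt n$ keys suffice to evaluate the bound in (\ref{hbm}). Yet even
with $n/\log n$ keys, no method improves its worst-case ratio by more than a
constant factor, however close to 1 the constant $c$ is.

\bigskip

\noindent {\bf Tables with better balance}

\medskip

\noindent
Our main result shows how the hypothesis on $p$ must be strengthened for a
small sample to help, and by how much it then helps. For $0<\alpha<\infty$ let
$\Q_\alpha$ be the class of all $q$ with
\[ \frac1n\sum_{i=1}^n \exp\big((w_i/c)^{\alpha}\big) \ \leq \ e . \]
Let $\Q_\infty$ be the class with $\max_i w_i\leq c$, and let $\Q_{\rm unif}$ be
the class with $p_i=1/n$ for all $i$. For $\frac12<\alpha\leq\infty$ we put
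\[ \varrho=\frac{(\log n)^{1-1/\alpha}}{\ell}, \qquad
   d=\frac{\log n}{\log(2+\varrho)}, \]
with $1/\infty=0$. Since $2+\varrho\leq n^2$, we always have $d\geq\frac12$.

\begin{thm} \label{Tmain}
Let $0<\alpha\leq\infty$, \ $\alpha\neq\frac12$, and put
\[ H=\begin{cases} 1+\ell\log n & \mbox{if } \alpha<\frac12,\\[2pt]
   d^{\,2-1/\alpha}+\ell\log n & \mbox{if } \alpha>\frac12. \end{cases} \]
Then
\[ \frac{L}{CH} \ \leq \ R(\Q_\alpha) \ \leq \ 1+\frac{CL}{H}+Cn^{-1/8}. \]
The bounds for $\alpha=\infty$ also hold for $R(\Q_{\rm unif})$.
\end{thm}

Thus $H$ is the largest load factor that the sample can predict. If $L=o(H)$
the ratio tends to 1, and beyond $H$ it grows linearly in $L$. In both
theorems the forecasts succeed with probability at least $1-Cn^{-1/8}$.

When $s=\lfloor n^\gamma\rfloor$ with $\gamma<1$, we have $d\to 1/(1-\gamma)$
and $\ell\log n\to0$. This gives:

\begin{cor} \label{Cpoly}
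Fix $0<\gamma<1$ and let $s=\lfloor n^\gamma\rfloor$. For $n$ large enough in
terms of $\gamma$, $c$, $\alpha$, and with constants independent of $\gamma$
and $L$,
\begin{align*}
R(\Q_{\rm coll}),\ R(\Q_\alpha) &= \Theta(L) && (\alpha<\tfrac12),\\
R(\Q_\alpha) &= \Theta\big(1+(1-\gamma)^{2-1/\alpha}L\big) && (\alpha>\tfrac12),\\
R(\Q_{\rm unif}) &= \Theta\big(1+(1-\gamma)^2L\big).
\end{align*}
\end{cor}

For equally likely slots and fixed $L$ we can identify the limit of the optimal
ratio. It is constant between consecutive exponents in the sequence
$0,\frac12,\frac23,\frac34,\ldots$. Let $\Delta$ be the simplex of probability
vectors of length $M$, and let
\begin{gather*}
f(\pi)=1+\sum_{y=1}^M(1-e^{-L\pi_y}),\\
\rho_k=\inf\{\rho : \ f\leq P\leq\rho f \mbox{ on } \Delta
 \mbox{ for some polynomial } P \mbox{ of degree} \leq k\}.
\end{gather*}

\begin{thm} \label{Tstep}
Fix positive integers $k$, $L$ and $M\geq602L$, and fix $\gamma$ with
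$1-\frac1k<\gamma<1-\frac1{k+1}$. If exactly $M$ keys of $U$ hash to each slot
and $s=\lfloor n^\gamma\rfloor$, then
\[ \lim_{n\to\infty}R(\Q_{\rm unif}) \ = \ \rho_k \ = \ \Theta(1+L/k^2). \]
\end{thm}

\bigskip

\noindent {\bf Comparison with earlier work}

\medskip

\noindent
Predicting $\AST$ is a weighted form of the unseen species problem of Good and
Toulmin \cite{GT}. Orlitsky, Suresh and Wu \cite{OSW} showed that $s$ samples
predict the number of different items among $m$, with error $o(m)$, when
$m=o(s\log s)$, and that this range is optimal. See \cite{PW} for finer rates,
\cite{CCMN} for ratio errors in counting distinct values, and \cite{RRSS,VV,WY}
for support size. The term $\ell\log n$ in our upper bounds comes from the
estimator of \cite{OSW}, and we claim no novelty for it. The lower bounds in
those papers place no constraint on the slot probabilities. Theorem \ref{Tmain}
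shows that such constraints can change the answer.

Polynomial savings in the sample size were obtained by Eden et al.\ \cite{Ed}.
They estimate support size when the probability of each sampled item is given
up to a constant factor. Here only totals over slots are constrained. Like
\cite{WY,Ed}, we use Chebyshev polynomials for the upper bound.

Our lower bounds use moment matching, as in \cite{RRSS,WY}. The main step is
Proposition \ref{twins}. In its simplest case it gives two random distributions
inside one slot that $k$ draws cannot distinguish at all. On average, one has
$O(k^2)$ keys, and the other puts constant mass on arbitrarily rare keys. The
closest relative we know is the square-root lower bound for image size testing
of Bun, Kothari and Thaler \cite{BKT}. Kayal, Magniez, Sen and Szab\'o
\cite{KMSS} removed its logarithmic loss for a constant gap in image size. We
need an unbounded gap for each fixed $k$, together with tail bounds on the
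probability of the slot. To our knowledge, the optimal ratios above and the
threshold for them at $\alpha=\frac12$ are new.

\bigskip

\noindent {\bf Example 1}

\smallskip

One might try to repair (\ref{hbm}) by using the probability of true
collisions, $\|p\|^2-\|q\|^2$. Consider two tables with equally likely slots.
In the first, each slot has two keys of conditional probability $\frac12$. In
the second, each slot has one key of conditional probability just below
$1/\sqrt2$, and its other keys share the rest equally, so that the sum of
squares is again $\frac12$. The tables have the same probability of true
collisions. But $\AST\leq2$ in the first, and $\AST\geq L/4$ with high
probability in the second. If the keys of each slot are labeled at random, the
tables look alike until some slot is sampled three times, which takes about
$n^{2/3}$ keys. Our lower bounds extend this example from two draws to $k$.

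\bigskip

\noindent {\bf Example 2}

\smallskip

Suppose we want ratio 2, with $L$ a large constant and $n\to\infty$. In
$\Q_{\rm coll}$ this takes $\Theta(m/\log n)$ keys, and in $\Q_{\rm unif}$ it
takes $n^{1-\Theta(1/\sqrt L)}$ keys. Suppose instead that $s=n$ keys have been
seen. The largest load factor for which ratio 2 is possible is then
$\Theta(\log n)$ in $\Q_{\rm coll}$, and $\Theta((\log n/\log\log n)^2)$ in
$\Q_{\rm unif}$.


\section{Proofs}

\subsection{Two reductions}

For a key $y$ we write $v_y=v_{h(y)}$ and $q_y=q(y)$. For real $t>0$ let
\[ \Phi_t=\sum_{y\in U}v_y(1-e^{-tq_y}). \]

\begin{lem} \label{conc}
For every $q$, with probability at least $1-Cn^{-1/4}$,
\[ |\AST-\Phi_m| \ \leq \ 2n^{-1/8}(1+\Phi_m). \]
\end{lem}
{\bf Proof.} \ We have $\AST=\sum_y v_y\one(y \mbox{ occurs in } x)$; let $A$
be its mean. The indicators are negatively correlated, since
$1-q_y-q_{y'}\leq(1-q_y)(1-q_{y'})$. So the variance is at most $\|v\|A$.
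By Chebyshev's inequality, $|\AST-A|\leq n^{-1/8}(1+A)$ with the stated
probability. Moreover,
\[ 0\leq e^{-mq_y}-(1-q_y)^m\leq\tfrac12mq_y^2e^{-(m-1)q_y}
   \leq\tfrac em(1-e^{-mq_y}). \]
Hence $\Phi_m\leq A\leq(1+e/m)\Phi_m$, and $m\geq n$. \ \ \ $\Box$

\bigskip

\noindent A {\it prior} is a random choice of $q$, made before the keys are drawn.

\begin{lem} \label{lecam}
Suppose that under prior 0, with probability at least $\frac9{10}$, we have
$q\in\Q$ and $1+\AST\leq A_0$. Suppose that under prior 1, with probability at
least $\frac9{10}$, we have $q\in\Q$ and $1+\AST\geq A_1$. If the two laws of
$(x_1,\ldots,x_s)$ are within total variation distance $\frac1{10}$, then
$R(\Q)\geq A_1/A_0$.
\end{lem}
{\bf Proof.} \ For a forecast of smaller ratio, $\PP\{F\geq A_1\}$ is at most
$\frac13+\frac1{10}$ under prior 0, and at least $\frac23-\frac1{10}$ under
prior 1. The difference exceeds $\frac1{10}$. \ \ \ $\Box$


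\subsection{Two slots that $k$ draws cannot distinguish}

In this subsection $0<\alpha\leq\infty$, \ $\alpha\neq\frac12$, \ $k\geq1$ is an
integer, and
\[ 1\leq b\leq k^{\min(2,1/\alpha)}, \qquad G=k^2/b . \]
Then $G\geq1$, and $G^\alpha\geq\max(1,k^{2\alpha-1})$ if $\alpha$ is finite.
We write $T_r$ for the Chebyshev polynomial with $T_r(\cos\theta)=\cos r\theta$.
It satisfies $T_r'(1)=r^2$ and
\begin{equation} \label{cheb}
0\leq1-T_r(1-z)\leq\min(2,r^2z) \qquad (0\leq z\leq2).
\end{equation}
The next lemma combines two known devices: interpolation at the squares and a
few extra points, as in \cite{Sp}, and fast decreasing polynomials \cite{IT}.

\begin{lem} \label{nodes}
Let $\Xi=\{\frac14,\frac12\}\cup\{1,4,9,\ldots,(2k)^2\}$. There are real numbers
$\omega_\xi$ such that $P(0)=\sum_{\xi\in\Xi}\omega_\xi P(\xi)$ for every
polynomial $P$ of degree at most $k$, and
\[ |\omega_\xi|\leq\xi^{-2}e^{-\xi/(4k)}g(\xi), \qquad 0\leq g(\xi)\leq1. \]
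If $\alpha<1$, then also $g(\xi)\leq4\exp(-\delta(\xi/4G)^\alpha)$, where
$\delta\in(0,1]$ depends only on $\alpha$.
\end{lem}
{\bf Proof.} \ Put $K=2k$. For $\deg P\leq K$, Lagrange interpolation gives
$P(0)=\sum_\xi\lambda_\xi P(\xi)$ with
$\lambda_\xi=\prod_{\zeta\in\Xi\setminus\{\xi\}}\zeta/(\zeta-\xi)$.

Let $\xi=j^2$. In absolute value, the other squares contribute to this product
\[ \frac{2\,K!^2}{(K-j)!\,(K+j)!}
   =2\prod_{i=1}^j\Big(1-\frac{2i-1}{K+i}\Big)\leq2e^{-\xi/(2K)}, \]
and the two extra points contribute
$\frac18/((\xi-\frac14)(\xi-\frac12))\leq1/(3\xi^2)$.
For $\xi=\frac14$ and $\xi=\frac12$, the identity
$\prod_{i\geq1}(1-\xi/i^2)=\sin(\pi\sqrt\xi)/(\pi\sqrt\xi)$ gives
$|\lambda_\xi|\leq3.2$. In all cases $|\lambda_\xi|\leq\xi^{-2}e^{-\xi/(4k)}$.

We take $\omega_\xi=\lambda_\xi g(\xi)$, where $g$ is a polynomial of degree at
most $k$ with $g(0)=1$. The required identity follows by interpolating $Pg$.
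For $\alpha\geq1$ let $g=1$. For $\alpha<1$ put
\[ g_r(\xi)=\frac{1-T_r(1-2\xi/K^2)}{2r^2\xi/K^2}. \]
This is a polynomial of degree $r-1$ with $g_r(0)=1$. By (\ref{cheb}),
$0\leq g_r(\xi)\leq\min(1,K^2/(r^2\xi))$ on $[0,K^2]$. Let
\[ g=\prod_{j\geq0,\ 2^j\leq K}g_{r_j}^{\,e_j}, \qquad
   r_j=\lceil2K/2^j\rceil, \qquad e_j=\lfloor\delta(4^j/G)^\alpha\rfloor . \]
Since $\alpha\neq\frac12$, the degree of $g$ is at most
\[ 2K\delta G^{-\alpha}\sum_{2^j\leq K}2^{(2\alpha-1)j}
   \leq Ck\delta G^{-\alpha}\max(1,k^{2\alpha-1})\leq Ck\delta, \]
which is at most $k$ for small $\delta$. If $\xi\in\Xi$ and
$4^j\leq\xi<4^{j+1}$ with $j\geq0$, then $g_{r_j}(\xi)\leq\frac14$. Hence
$g(\xi)\leq4^{-e_j}\leq4\exp(-\delta(\xi/4G)^\alpha)$. For $\xi<1$ the last
expression exceeds 1. \ \ \ $\Box$

\begin{pro} \label{twins}
Let $0<\epsilon\leq1/G$, and let $M\geq600/\epsilon$ be an integer. There are
random probability vectors $\pi^0,\pi^1$ on $\{0,1,\ldots,M\}$ with the
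following properties.
\begin{itemize}
\item[(a)] Choose the vector, and then make $k$ independent draws from it. The
law of the draws is the same for $\pi^0$ and for $\pi^1$.
\item[(b)] $\EE\,|\{y\geq1:\pi^0_y>0\}|\leq CG$.
\item[(c)] $Y=\sum_{y\geq1}b\pi^1_y\,\one(b\pi^1_y\leq\epsilon)$ satisfies
$\EE Y\geq1/C$.
\item[(d)] If $\alpha<\infty$, then for both vectors $X=b(1-\pi_0)$ satisfies
$\PP\{X>t\}\leq C\exp(-t^\alpha/C)$ for all $t>0$.
\end{itemize}
\end{pro}
{\bf Proof.} \ Put $a_\xi=\epsilon+\xi/(8G)$, and let $\omega_\xi^+$ and
$\omega_\xi^-$ be the positive and negative parts of $\omega_\xi$. Define
random variables $W^0,W^1$ by
\[ \PP\{W^0=a_\xi\}=\frac{\omega_\xi^+}{Ma_\xi}, \qquad
   \PP\{W^1=a_\xi\}=\frac{\omega_\xi^-}{Ma_\xi}, \qquad
   \PP\{W^1=\epsilon\}=\frac1{M\epsilon}, \]
with the remaining probability at 0. This is possible, because
$\sum_\xi\xi^{-3}<74$ and $1/\epsilon+8\cdot74\,G\leq M$. By Lemma \ref{nodes},
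applied to $P(\xi)=a_\xi^{\,j-1}$, the variables $W^0$ and $W^1$ have the same
$j$-th moment for $1\leq j\leq k$.

Let $W$ be either variable, and let $J=(1+W/b)^{2k}$. Since
$\epsilon/b\leq k^{-2}$, we have $J\leq e^2$ when $W=\epsilon$, and
$J\leq e^2e^{\xi/(4k)}$ when $W=a_\xi$. Lemma \ref{nodes} and
$\sum_\xi\xi^{-2}<22$ give, with $C_0=23e^2$,
\begin{equation} \label{mom}
M\,\EE[WJ]\leq C_0, \qquad
\EE J\leq1+\frac{2k}b\EE[WJ]\leq1+\frac{2C_0k}{bM}.
\end{equation}
In the same way,
\begin{align}
M\,\EE[\one(W>0)J] &\leq CG && \mbox{if } W=W^0, \label{count}\\
M\,\EE[WJe^{\delta W^\alpha}] &\leq C && \mbox{if } \alpha<1. \label{stretch}
\end{align}
For (\ref{stretch}) we used the bound on $g$ and
$a_\xi^\alpha\leq1+(\xi/4G)^\alpha$.

Take independent copies $W_1,\ldots,W_M$ of $W$, and put
\[ S=1+\frac1b\sum_{y=1}^MW_y, \qquad \pi_0=\frac1S, \qquad
   \pi_y=\frac{W_y}{bS}. \]
Division by $S$ destroys the equality of moments. We restore it by a change of
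measure: {\it $\pi^0$ and $\pi^1$ are distributed as this vector $\pi$ under the
measure with density $S^k/\EE S^k$}, for $W=W^0$ and $W=W^1$ respectively.
In the rest of this proof $\EE$ refers to the independent variables, and
$\tilde\EE$ to the new measure.

\smallskip

(a) The probability of the draws $y_1,\ldots,y_k$ is
\[ \tilde\EE[\pi_{y_1}\cdots\pi_{y_k}]
   =\EE[(S\pi_{y_1})\cdots(S\pi_{y_k})]\,/\,\EE S^k . \]
Numerator and denominator are expectations of polynomials of degree at most $k$
in the $W_y$. So they depend only on the first $k$ moments of $W$.

\smallskip

(b) Let $S'=S-W_1/b$. It is independent of $W_1$, and
$1\leq S'\leq S\leq S'(1+W_1/b)$. The expectation in (b) is therefore
\[ M\,\EE[\one(W_1>0)S^k]\,/\,\EE S^k\leq M\,\EE[\one(W>0)J], \]
and we apply (\ref{count}).

\smallskip

(c) If $W_y=\epsilon$ then $b\pi_y=\epsilon/S\leq\epsilon$. Hence
\[ \tilde\EE Y\geq\frac{M\epsilon\,\EE[\one(W_1=\epsilon)S^{k-1}]}{\EE S^k}
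   \geq\frac{\EE (S')^{k-1}}{\EE S^k}. \]
On the other hand, by (\ref{mom}) and $bM\geq k^2$,
\[ \EE S^k=\EE S^{k-1}+\frac Mb\EE[W_1S^{k-1}]
   \leq\EE (S')^{k-1}\Big(\EE J+\frac Mb\EE[WJ]\Big)\leq C\,\EE (S')^{k-1}. \]

\smallskip

(d) First suppose $b\leq k$, and put $\alpha'=\max(\alpha,1)$, so that
$b^{\alpha'}\leq k$. We have $X/b=1-1/S\leq\log S$ and
$S\leq\prod_y(1+W_y/b)$. By (\ref{mom}),
\[ \tilde\EE e^{kX/b}\leq\EE S^{2k}\leq(\EE J)^M\leq e^{2C_0k/b}. \]
For $4C_0\leq t\leq b$, the probability of $X>t$ is thus at most
$e^{-tk/(2b)}\leq e^{-t^{\alpha'}/2}$. Since $X\leq b$, this proves (d).

Now suppose $b>k$, which forces $\alpha<1$. The function
$\chi(a)=(1+a)^\alpha-1$ is increasing and subadditive, and
$a^\alpha-1\leq\chi(a)\leq\min(a,a^\alpha)$. Put
$V=k\log(1+W/b)+\delta\chi(W)$. Then $V\leq2W$, so
$e^V-1\leq Ve^V\leq2WJe^{\delta W^\alpha}$. Since $X\leq\sum_yW_y$, inequality
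(\ref{stretch}) gives
\[ \tilde\EE e^{\delta\chi(X)}\leq(\EE e^V)^M\leq e^{2C}. \]
Markov's inequality completes the proof. \ \ \ $\Box$


\subsection{The lower bounds in Theorems \ref{Tcoll} and \ref{Tmain}}

We treat the classes together. Here $\Q$ is $\Q_\alpha$ with $\alpha$ finite
and different from $\frac12$, or $\Q_{\rm unif}$ with $\alpha=\infty$, or
$\Q_{\rm coll}$, for which we set $\alpha=\frac14$.

\begin{lem} \label{lower}
Let $s\geq\sqrt n$. Suppose that an integer $k\geq1$ and a real $B$ satisfy
\begin{equation} \label{cond}
0<B\leq k^{\min(2,1/\alpha)}, \qquad
\Big(\frac{2e\ell B}{k+1}\Big)^{k+1}\leq n^{-2}.
\end{equation}
Then $R(\Q)\geq BL/(Ck^2)$.
\end{lem}
{\bf Proof.} \ Since $R(\Q)\geq1$, we may assume $BL\geq k^2$. Put
\[ b=\max(B,1), \qquad \beta=\min(B,1), \qquad \epsilon=1/(\beta L), \qquad
   M=\lceil600/\epsilon\rceil . \]
Then $\epsilon\leq b/k^2$ and $M+1\leq602L$. In each slot we select $M+1$ keys
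and label them $0,\ldots,M$.

\smallskip

{\it The priors.} Under prior $j\in\{0,1\}$, each slot receives an independent
copy $\pi$ of the vector $\pi^j$ of Proposition \ref{twins}. We write $X_i,Y_i$
for the variables $X,Y$ of slot $i$. Let $\eta\in(0,1]$ be a small constant.
Key $y\geq1$ of a slot gets weight $\eta B\pi_y$. Key 0 gets weight 1 if $B>1$,
and weight $1-\eta B(1-\pi_0)$ if $B\leq1$. We obtain $q$ by dividing all
weights by their sum $S_{\rm tot}$, which is at least $n$.

If $B\leq1$, then $S_{\rm tot}=n$ and $q\in\Q_{\rm unif}\subseteq\Q$.

If $B>1$, then $\alpha$ is finite and $w_i\leq1+\eta X_i$. The class $\Q$ is
defined by an inequality $\frac1n\sum_i\psi(w_i)\leq\psi^*$, where $\psi(w)$ is
$w^2$ or $\exp((w/c)^\alpha)$, and $\psi(1)<\psi^*$. By (d), $X$ is
stochastically dominated by a variable $X^*$ whose law depends only on $\alpha$,
and $\EE\psi(1+\eta X^*)$ is finite for small $\eta$. By dominated convergence,
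\[ \EE[\psi(1+\eta X^*)-\psi(1)]\to0 \qquad (\eta\to0). \]
Markov's inequality now lets us fix $\eta$, depending only on $c$ and $\alpha$,
so that $q\in\Q$ and $S_{\rm tot}\leq2n$ with probability at least
$\frac{19}{20}$ under either prior.

\smallskip

{\it The search times.} Under prior 0, property (b) gives
$\EE(1+\AST)\leq Ck^2/b$. So $1+\AST\leq A_0=20Ck^2/b$ with probability at least
$\frac{19}{20}$.

Under prior 1, suppose $S_{\rm tot}\leq2n$, and consider a key $y\geq1$ with
$b\pi_y\leq\epsilon$. It satisfies $\frac12\eta\beta L\,b\pi_y\leq mq_y\leq1$.
Since $1-e^{-u}\geq u/2$ on $[0,1]$,
\[ \Phi_m\geq\frac{\eta\beta L}4\sum_iv_iY_i . \]
The $Y_i$ are independent and $\EE Y_i\geq1/C$. Also
$\EE Y_i^2\leq\EE X_i^2\leq C$, by (d), or because $X_i\leq1$ when
$\alpha=\infty$. So the variance of the sum is at most $C/n$. By Chebyshev's
inequality and Lemma \ref{conc}, outside a further event of probability $o(1)$
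we have $1+\AST\geq A_1=\beta L/C$.

\smallskip

{\it The samples.} Given the weights, let each key occur an independent Poisson
number of times, with mean $2\ell$ times its weight. These occurrences can be
generated as follows. In each slot make a Poisson$(2\ell\eta B)$ number of draws
from $\pi$. If $B>1$, discard the draws of key 0 and add Poisson$(2\ell)$
occurrences of key 0. If $B\leq1$, keep all draws and add
Poisson$(2\ell(1-\eta B))$ occurrences of key 0.

The numbers of draws and of added occurrences are independent of the vectors
$\pi$. If no slot has more than $k$ draws, then by (a) the outcome has the same
conditional law under both priors. By (\ref{cond}), the probability that some
slot has more is at most $n(2\ell B)^{k+1}/(k+1)!\leq1/n$.

Put all occurrences in random order. Given the weights and the length of the
list, its entries are independent with law $q$. The length is Poisson with mean
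$2\ell S_{\rm tot}\geq2s$, so it is less than $s$ with probability at most $2/s$.
Hence the two laws of $(x_1,\ldots,x_s)$ are within total variation distance
$1/n+4/s$.

Lemma \ref{lecam} now gives $R(\Q)\geq A_1/A_0\geq\beta bL/(Ck^2)$, and
$\beta b=B$. \ \ \ $\Box$

\bigskip

\noindent {\bf Proof of the lower bounds.} \
The optimal ratio does not increase with $s$. Also, $H\geq\frac14$ for all $s$,
and $H=O(1)$ for $s=\lceil\sqrt n\rceil$. So we may assume $s\geq\sqrt n$.
It remains to satisfy (\ref{cond}) with $k^2/B\leq CH$.

Suppose that $\alpha<\frac12$, or that $\alpha>\frac12$ and $\varrho\leq1$. Take
\[ k=\lceil2\log n\rceil, \qquad B=\min\Big(k^2,\ \frac{\log n}{8\ell}\Big). \]
If $\alpha>\frac12$, then $B\leq\varrho(\log n)^{1/\alpha}\leq k^{1/\alpha}$.
In both cases $2e\ell B/(k+1)\leq e/8<1/e$. So (\ref{cond}) holds, and
$k^2/B\leq C(1+\ell\log n)\leq CH$.

Suppose that $\alpha>\frac12$ and $\varrho>1$. Take $k=\lceil4d\rceil\leq6d$ and
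$B=k^{1/\alpha}/100$. Since $|1/\alpha-1|\leq1$,
\[ \frac{2e\ell B}k=\frac{2e}{100\varrho}\Big(\frac k{\log n}\Big)^{1/\alpha-1}
   \leq\frac{12e\log(2+\varrho)}{100\varrho}\leq(2+\varrho)^{-1/2}. \]
The last step uses $\log u\leq\sqrt u$ and $2+\varrho\leq3\varrho$. As
$(2+\varrho)^{-2d}=n^{-2}$, condition (\ref{cond}) holds, and
$k^2/B\leq Cd^{\,2-1/\alpha}$.

The bound for $\Q_\infty$ follows from $\Q_{\rm unif}\subseteq\Q_\infty$.
\ \ \ $\Box$


\subsection{The upper bounds in Theorems \ref{Tcoll} and \ref{Tmain}}

In each of our classes $\|p\|^2\leq C/n$. Hence $\sum_iv_iw_i\leq C$ and
$\Phi_m\leq CL$.

\begin{lem} \label{est}
Let $t\geq n$, and assume one of the following:
\begin{itemize}
\item[(i)] $H'=\ell\log n\geq1$ and $t\geq s$;
\item[(ii)] $q\in\Q_\alpha$ with $\alpha>\frac12$, \ $d\geq128$, and
$H'=d^{\,2-1/\alpha}$.
\end{itemize}
Then there is a randomized function $F_t$ of the first $s$ keys such that, with
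probability at least $1-Cn^{-1/8}$,
\[ |F_t-\Phi_t|\leq\Big(\frac{Ct}{nH'}+n^{-1/8}\Big)(1+\Phi_t). \]
\end{lem}
{\bf Proof.} \ In both cases $s\geq\sqrt n$. We use a Poisson$(s/2)$ number of
keys. This number exceeds $s$ with probability at most $2/s$, which we add to
the failure probability. So we may treat the multiplicities $N_y$ as independent
Poisson variables with means $\lambda_y=sq_y/2$.

We take $F_t=\sum_yv_y\varphi(N_y)$ for a function $\varphi$ with
$\varphi(0)=0$. By Chebyshev's inequality, it suffices to show that the bias is
at most $Ct(1+\Phi_t)/(nH')$ and that the variance is at most
$Cn^{-3/8}(1+\Phi_t)$.

\smallskip

(i) We use the smoothed Good--Toulmin estimator of \cite{OSW}, and repeat its
short analysis. Put $\tau=2t/s-1\geq1$ and $\mu=(s\log n)/(32t)$. Let $K$ be
Poisson with mean $\mu$, and let
\[ \varphi(N)=1-(-\tau)^N\,\PP\{K\geq N\}. \]
Then $|\varphi|\leq1+\EE\tau^K\leq2n^{1/16}$. So the variance is at most
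$4n^{1/8}\|v\|\Phi_{s/2}\leq Cn^{-3/8}\Phi_t$. For the bias we use
\[ \sum_{j\leq K}\frac{(-u)^j}{j!}-e^{-u}
   =\int_0^ue^{z-u}\frac{(-z)^K}{K!}\,dz, \qquad
   \EE\frac{(-z)^K}{K!}=e^{-\mu}J_0(2\sqrt{\mu z}), \]
where the Bessel function $J_0$ is bounded by 1 in absolute value. With
$u=\tau\lambda_y$ these identities give
\[ |\EE\varphi(N_y)-(1-e^{-tq_y})|
   \leq e^{-\lambda_y}e^{-\mu}(1-e^{-\tau\lambda_y})\leq e^{-\mu}(1-e^{-tq_y}). \]
Finally, $e^{-\mu}\leq1/\mu=32t/(nH')$.

\smallskip

(ii) Put $k=\lfloor d/128\rfloor\geq d/256$ and $B=C_1k^{1/\alpha}$, where
$C_1\geq c$ is a large constant. Let
\[ z_y=nq_y/B, \qquad u=tB/n\geq1, \qquad \Lambda=\ell B/2, \]
so that $tq_y=uz_y$ and $\lambda_y=\Lambda z_y$.

We approximate $1-e^{-uz}$ by truncating a random walk, as in \cite{SV}. Let $Z$
be the difference of two independent Poisson$(u/2)$ variables. Then $\EE Z^2=u$,
\ $\EE Z^4=3u^2+u$, and $\EE T_{|Z|}(1-z)=e^{-uz}$ for $0\leq z\leq1$. Define
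\[ P(z)=\EE\big[(1-T_{|Z|}(1-z))\,\one(|Z|\leq k)\big]=\sum_{j=1}^kc_jz^j . \]
The coefficients of $T_r(1-z)$ alternate in sign, so
$\sum_j|c_j|\leq T_k(2)\leq4^k$. By (\ref{cheb}) and Markov's inequality, for
$0\leq z\leq1$,
\begin{equation} \label{approx}
0\leq1-e^{-uz}-P(z)\leq\min\Big(\frac{2u}{k^2},\frac{4u^2z}{k^2}\Big)
\leq\frac{8u}{k^2}(1-e^{-uz}).
\end{equation}
Let $\varphi(N)=\sum_jc_j(N)_j/\Lambda^j$, where $(N)_j$ is the falling
factorial. Then $\EE\varphi(N_y)=P(z_y)$.

The keys with $z_y>1$ are controlled by
$\Gamma=\sum_{z_y>1}v_y(4z_y)^{2k}$. If $\alpha=\infty$ then $\Gamma=0$.
Otherwise choose $C_1$ so that $(C_1z/c)^\alpha\geq4\log(4z)+4$ for all
$z\geq1$. Then $(4w/B)^{4k}\leq e^{-4k}\exp((w/c)^\alpha)$ for $w>B$, and by
Cauchy--Schwarz,
\[ \Gamma\leq\sum_{w_i>B}v_i(4w_i/B)^{2k}\leq\sqrt{ce}\;e^{-2k}. \]
For $z>1$ we have $|1-e^{-uz}-P(z)|\leq2(4z)^k$. Together with (\ref{approx}),
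this bounds the bias by
\[ \frac{8u}{k^2}\Phi_t+2\Gamma\leq\frac{Cu}{k^2}(1+\Phi_t)
   \leq\frac{Ct}{nH'}(1+\Phi_t). \]

If $N$ is Poisson with mean $\lambda$, then
$\EE[(N)_j^2]=\lambda^j\,\EE(N+j)_j\leq\lambda^j(\lambda+j)^j$. By Minkowski's
inequality,
\[ \EE\varphi(N_y)^2\leq\big(16(1+k/\Lambda)\big)^k\max(z_y,z_y^{2k}). \]
Since $k\leq\log n$ and $1-1/\alpha\geq-1$,
\[ k/\Lambda\leq2\varrho\,(k/\log n)^{1-1/\alpha}\leq512\,\varrho\log(2+\varrho). \]
So $16(1+k/\Lambda)\leq(2+\varrho)^{15}$, and the $k$-th power of this is at
most $n^{15/128}\leq n^{1/8}$. The variance is therefore at most
\[ n^{1/8}\|v\|\Big(\sum_iv_iw_i/B+\Gamma\Big)\leq Cn^{-3/8}. \qquad \Box \]

\medskip

\noindent {\bf Proof of the upper bounds.} \
For $\Q_\alpha$ with $\alpha>\frac12$ let $H'=\max(\ell\log n,d^{\,2-1/\alpha})$.
For $\Q_{\rm coll}$, and for $\Q_\alpha$ with $\alpha<\frac12$, let
$H'=\ell\log n$. Let $C_2\geq128^2$ be a large constant.

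If $H'<C_2$, then $H=O(1)$. By Lemma \ref{conc} and $\Phi_m\leq CL$, a constant
forecast of order $L$ has ratio $O(L)=O(L/H)$.

If $H'\geq C_2$, then $H\leq2H'$, and Lemma \ref{est} applies with
$t=\min(m,nH'/C_2)$. Its relative error $\epsilon=Ct/(nH')+n^{-1/8}$ is at most
$\frac12$ when $C_2$ and $n$ are large. We forecast
\[ F=\frac mt\cdot\frac{1+2n^{-1/8}}{1-\epsilon}\,(1+F_t). \]
By concavity, $\Phi_t\leq\Phi_m\leq(m/t)\Phi_t$. Lemmas \ref{conc} and \ref{est}
then give, with probability at least $1-Cn^{-1/8}$,
\[ 1+\AST\leq F\leq\frac mt(1+C\epsilon)(1+\AST). \]
If $t=m$ the ratio is at most $1+CL/H+Cn^{-1/8}$. If $t<m$ it is at most $CL/H$.
The forecast for $\Q_\infty$ also serves for $\Q_{\rm unif}$. \ \ \ $\Box$


\subsection{The limiting ratio: Proof of Theorem \ref{Tstep}}

Let $\pi^{(i)}\in\Delta$ be the conditional key distribution in slot $i$. Then
$1+\Phi_m=\sum_iv_if(\pi^{(i)})$. The assumption on $\gamma$ gives
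$n\ell^k\to\infty$ and $n\ell^{k+1}\to0$.

\smallskip

{\it Upper bound.} Let $f\leq P\leq\rho f$ with $\deg P\leq k$. On $\Delta$ we may
take $P$ homogeneous of degree $k$. Then $P(\pi)$ is the mean of a fixed function
$\varphi$ of $k$ independent draws from $\pi$. As before, we use a
Poisson$(s/2)$ number of keys. Each slot independently receives at least $k$ of
them with the same probability $\kappa$, and $n\kappa\to\infty$.

Sum $v_i\varphi/\kappa$ over these slots, evaluating $\varphi$ at the first $k$
keys of slot $i$. The mean of the sum is $\sum_iv_iP(\pi^{(i)})$, which lies
between $1+\Phi_m$ and $\rho(1+\Phi_m)$. Its variance is at most
$c\max\varphi^2/(n\kappa)$, which tends to 0. By Lemma \ref{conc}, multiplying
the sum by a suitable factor $1+o(1)$ gives a forecast of ratio $\rho+o(1)$.

\smallskip

{\it Lower bound.} Let $1<\rho<\rho_k$. The continuous functions $\phi$ on
$\Delta$ with $f<\phi<\rho f$ form a nonempty open convex set that contains no
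polynomial of degree at most $k$. By the Hahn--Banach and Riesz theorems, some
nonzero signed measure $\nu$ annihilates these polynomials and is nonnegative on
that set.

Let $\nu=\nu_1-\nu_0$ be the Jordan decomposition. Since $\nu$ annihilates
constants, we can scale it so that both parts are probability measures. The
infimum of $\int\phi\,d\nu$ over the set is $\int f\,d\nu_1-\rho\int f\,d\nu_0$.
Hence $\int f\,d\nu_1\geq\rho\int f\,d\nu_0$.

Under prior $j$, draw the $\pi^{(i)}$ independently from $\nu_j$. By Chebyshev's
inequality and Lemma \ref{conc}, $1+\AST$ tends to $\int f\,d\nu_j$ in
probability. The slots of the first $s$ keys are uniform and independent of the
$\pi^{(i)}$. Given these slots, the keys have the same law under both priors,
unless some slot occurs more than $k$ times. That event has probability at most
$n\ell^{k+1}\to0$. Lemma \ref{lecam} gives $\liminf R(\Q_{\rm unif})\geq\rho$.

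Thus $R(\Q_{\rm unif})\to\rho_k$. The estimate $\rho_k=\Theta(1+L/k^2)$ follows
from Corollary \ref{Cpoly}. \ \ \ $\Box$

\bigskip

\noindent {\bf Remark.} \ The exponent $\frac12$ is also the classical threshold
in the Stieltjes moment problem: the weight $\exp(-w^\alpha)$ on $[0,\infty)$ is
determined by its moments exactly when $\alpha\geq\frac12$. In our proof the
threshold appears in the sum $\sum_j2^{(2\alpha-1)j}$ of Lemma \ref{nodes}. We
have not determined the optimal ratio at $\alpha=\frac12$ itself.


\end{document}
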